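# Sudden Emergence of False $k$-Core Alignments of Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-core alignment estimator accepts any maximal matching under which the intersection of two graphs has minimum degree at least $k$. We determine when a wrong matching passes this test. Fix $k\ge3$, consider correlated Erdős–Rényi graphs with edge probabilities $p_a,p_b\gg(\log n)/n$, and let $n^2(np_ap_b)^k/k!\to\lambda$. There is an explicit constant $\lambda^*$, independent of the correlation, such that the worst-case number of errors is bounded in probability for $\lambda<\lambda^*$ and linear in $n$ for $\lambda>\lambda^*$. We find its asymptotic value above the threshold and, when the true intersection has growing degree, its limit law below. For $k=3$, it jumps from a compound Poisson variable with mean below $3.84$ to more than $0.37n$. The same constant gives the sharp threshold for two independent random graphs to have a common subgraph of minimum degree $k$.

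---

Graph alignment is the task of recovering a hidden correspondence between the vertices of two correlated graphs. When only part of the correspondence can be recovered, one would like the reported part to be free of errors. For this purpose, Cullina, Kiyavash, Mittal, and Poor introduced $k$-core alignments [1]. Their estimator reports a matching in which every matched pair is supported by at least $k$ common edges.

This relies on such support not arising by accident. We ask exactly when it does. How dense must two graphs be before they have a false $k$-core alignment, and how wrong is that alignment? The question is meaningful even for independent graphs, where it is a two-graph version of the emergence of the $k$-core.

### 0.1 Related work

The estimator was proved correct in [1] for a value of $k$ that grows with $n$. Gaudio, Rácz, and Sridhar applied it to stochastic block models [2]. Rácz and Sridhar considered inhomogeneous graphs with edge probabilities at most $n^{-\alpha+o(1)}$, $\alpha>1/2$, and showed that there are no errors if $k>12/(2\alpha-1)$ [3]. Vassaux obtained a guarantee for $k>2/(2\alpha-1)$ that tolerates $o(n)$ errors, and showed that the self-overlap of $G(n,cn^{-\alpha})$ is $1/(2\alpha-1)$ [4]. Ding, Du, and Gong had earlier shown that two independent copies of $G(n,n^{-\alpha})$, $1/2<\alpha<1$, have maximum edge overlap asymptotic to $n/(2\alpha-1)$ [5].

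The results of [4, 5] identify a critical exponent and are insensitive to constant factors in the edge probability. We work at the critical exponent and find the constant, the size of the jump, and the distribution of the number of errors.

For a single random graph, the sudden emergence of the $k$-core was established by Pittel, Spencer, and Wormald [6]. Zhukovskii found the sharp threshold for containing a prescribed regular spanning graph with good expansion [7]. Like his proof, our existence proof uses one round of fragmentation just above the first moment threshold, followed by sprinkling. Fragmentation was developed in [8, 9, 10], and we use the planting formulation of Mossel, Niles-Weed, Sun, and Zadik [11]. In our problem the common subgraph is not prescribed, and the two host graphs may be dependent or even equal.

Our upper bounds refine the cycle-path decomposition of [1]. Separate treatment of short cycles also appears in the work of Wu, Xu, and Yu [12] and of Ding and Du [13].

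## 1 Model

### 1.1 Notation

The integer $k\ge3$ is fixed and $n\to\infty$. An event holds whp if its probability tends to one. We identify graphs with their edge sets. The letter $C$ denotes a constant that may change from line to line. For a vertex set $Q$, $\partial Q$ is the set of edges leaving $Q$.

### 1.2 Correlated graphs

We label both graphs by $[n]$ so that the planted alignment is the identity. The pairs $(G_a(f),G_b(f))$, $f\in\binom{[n]}2$, are independent and equal $(i,j)$ with probability $p_{ij}$. Let
$$p_a=p_{10}+p_{11},\qquad p_b=p_{01}+p_{11},\qquad q=p_ap_b .$$
We assume nonnegative correlation, that is, $p_{11}\ge q$. This includes independent graphs and identical graphs. Note that $p_{11}\le\sqrt q$.

### 1.3 $k$-core alignments and their errors

A *matching* $\mu$ is an injection from a subset of $[n]$ to $[n]$. The *aligned intersection* $G_a\wedge_\mu G_b$ is the graph on the domain of $\mu$ whose edges are the $f\in G_a$ with $\mu f\in G_b$. An *error* of $\mu$ is a vertex $u$ with $\mu(u)\ne u$.

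**Definition 1** ([1])**.** A *$k$-core alignment* is a matching that is inclusion-maximal among those whose aligned intersection has minimum degree at least $k$.

The estimator of [1] returns an arbitrary $k$-core alignment. Let $W$ be the largest number of errors that it can make. Every matching whose aligned intersection has minimum degree at least $k$ extends to a maximal one, so $W$ is also the maximum over all such matchings.

Let $Y$ be the number of ordered pairs $u\neq v$ such that at least $k$ vertices are adjacent both to $u$ in $G_a$ and to $v$ in $G_b$. Then
$$\mathbb E\,Y\le\lambda_n:=\frac{n^2(nq)^k}{k!}.$$
We assume throughout that $\lambda_n\to\lambda\in[0,\infty]$. If $0<\lambda<\infty$, then $q=\Theta(n^{-1-2/k})$.

### 1.4 Results

For $0<x\le1$, define
$$\tau(x)=\frac{k!\,e^{k+2}}{k^k}\,x^{2-k}(1-x)^{4(1-x)/x},$$
with $0^0=1$. We have $x(\log\tau)'(x)=-4x^{-1}\log(1-x)-(k+2)$, which increases from $2-k$ to $\infty$. So $\tau$ decreases to a unique minimum $\lambda^*=\tau(x^*)$ and then increases, where $x^*\in(0,1)$ and
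$$1-x^*=e^{-(k+2)x^*/4},\qquad \lambda^*=\frac{k!\,e^{(k+2)x^*}}{k^k\,(x^*)^{k-2}} .$$
The pair $(x^*,\lambda^*)$ is about $(0.371,3.83)$ for $k=3$ and $(0.583,9.11)$ for $k=4$.

**Theorem 1** (Achievability)**.** *If $\lambda<\lambda^*$, then $W\le Y$ whp. In particular, $W$ is bounded in probability, and $W=0$ whp if $\lambda=0$.*

*If $0<\lambda<\lambda^*$, $np_{11}\to\infty$, and $p_{11}/\sqrt q\to\rho$, then $W$ converges in distribution to $Z_1+2Z_2$, where $Z_1$ and $Z_2$ are independent Poisson variables with means $\lambda(1-\rho^{2k})$ and $\lambda\rho^{2k}/2$.*

Section 2 contains the proof. The condition $np_{11}\to\infty$ is the main condition of [1], and $\rho$ is the limiting correlation coefficient. For $p_a=p_b=n^{-\alpha}$, the theorem gives no errors whenever $k>2/(2\alpha-1)$.

**Theorem 2** (Converse)**.** *Suppose that*
$$n\min(p_a,p_b)/\log n\to\infty. \tag{1}$$
*Let $m$ be even with $m/n\to x\in(0,1]$, and let $\lambda>\tau(x)$. Then whp there is a matching of $m$ vertices, all of them errors, whose aligned intersection contains a spanning $k$-regular graph.*

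Section 3 contains the proof. For $\lambda>\tau(1)$ and even $n$, some bijection with no correct pair is a $k$-core alignment, so preferring large alignments does not remove the problem.

For $\lambda>\lambda^*$, let $x^+(\lambda)=\max\{x\le1:\tau(x)\le\lambda\}$. This is larger than $x^*$.

**Theorem 3** (Size of the jump)**.** *Assume (1).*

*(a) If $\lambda>\lambda^*$, then $W/n\to x^+(\lambda)$ in probability.*

*(b) Let $G_a$ and $G_b$ be independent. If $\lambda<\lambda^*$, then whp no nonempty graph of minimum degree at least $k$ embeds in both. If $\lambda>\lambda^*$, then whp the largest such graph has $(x^+(\lambda)+o(1))n$ vertices.*

For example, two independent copies of $G(n,cn^{-5/6})$ acquire a common subgraph of minimum degree three at $c\approx1.686$. It appears with about $0.371n$ vertices. For even $n$, a common spanning cubic subgraph appears at $c\approx2.414$. We do not treat growing $k$ or the point $\lambda=\lambda^*$.

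### 1.5 Regular common subgraphs

The function $\tau$ comes from a first moment. There are $\binom nm^2m!$ matchings of size $m$. For even $m$, there are $\Theta((km-1)!!/k!^m)$ labeled $k$-regular graphs on $m$ vertices [14]. For independent graphs, the expected number of aligned $k$-regular common subgraphs is therefore of order
$$\Lambda_m=\binom nm^2m!\left(\frac{(kmq/e)^{k/2}}{k!}\right)^m .$$
Set $\Lambda_0=1$. By Stirling's formula, uniformly in $1\le m\le n$,
$$\log\Lambda_m=\frac m2\log\frac{\lambda_n}{\tau(m/n)}+O(\log n). \tag{2}$$

Correlation creates a second source of errors. If a matching consists of transpositions, then two edges of the true intersection can be exchanged with each other, which gives two common edges. When $G_a=G_b$, the first moment for these matchings is about $\sqrt{\Lambda_m}$. They become critical at the same point, and the upper bound must control mixtures of the two kinds.

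### 1.6 Proof outline

For achievability, we split the common edges into runs along the orbits of the matching. A generating function with a separate weight for each vertex shows that, when errors are few, they are supported only by correct pairs. When errors are many, we count the two critical kinds of runs precisely and show that the other runs contribute a factor $e^{o(n)}$.

For the converse, we plant a false alignment whose common graph is an expander. We show that the planted graphs contain a second such alignment that uses fewer than half of the planted edges. This yields a well-spread family of fragments, any one of which completes a false alignment in the unplanted graphs. A few reserved edges then cover a fragment.

## 2 Achievability

### 2.1 Witnesses and runs

Let $\sigma:D\to[n]$ be an injection without fixed points. Extend it by the identity on $F=[n]\setminus(D\cup\sigma D)$. Let $\mathcal P(\sigma)$ be the set of vertex pairs in $D\cup F$ that meet $D$. Such a pair is *internal* if it lies in $D$, and *external* otherwise.

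**Definition 2.** A *witness* of size $m=|D|\geq 1$ is a pair $(\sigma,J)$, where $J\subseteq\mathcal P(\sigma)$ has degree at least $k$ at every vertex of $D$. It is *present* if $J\subseteq G_a$ and $\sigma J\subseteq G_b$.

Suppose that $\mu$ has $m\ge1$ errors and $G_a\wedge_\mu G_b$ has minimum degree at least $k$. The restriction of $\mu$ to its errors, together with the common edges that meet them, is a present witness of size $m$.

**Definition 3.** A *run* of length $j$ is a set $R=\{f,\sigma f,\dots,\sigma^{j-1}f\}$ of $j$ distinct elements of $\mathcal P(\sigma)$. It is *closed* if $\sigma^jf=f$, and *open* otherwise. A closed run is *flipped* if $\sigma^j$ exchanges the endpoints of $f$. Let $w(R)=q^{j/2}$ for a closed run and $w(R)=q^{(j+1)/2}$ for an open run.

The pairs in a run are all internal or all external. A flipped run joins antipodal vertices of a cycle of $\sigma$, so there are at most $m$ flipped runs.

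An open run is present with probability $p_ap_{11}^{j-1}p_b$, and a closed run with probability $p_{11}^j$. Both are at most $w(R)$. Every $J$ is partitioned into maximal runs $R$, and their sets $R\cup\sigma R$ are disjoint. So $J$ is present with probability at most $w(J):=\prod_Rw(R)$.

### 2.2 Generating functions

Given vertex weights $z_u\ge1$, let $z(J)=\prod_uz_u^{\deg_Ju}$. For any family $\mathcal R$ of runs,
$$\sum_Jw(J)z(J)\le\prod_{R\in\mathcal R}\bigl(1+w(R)z(R)\bigr)\le\exp\Bigl(\sum_{R\in\mathcal R}w(R)z(R)\Bigr), \tag{3}$$
where $J$ ranges over the sets whose maximal runs lie in $\mathcal R$. We call the last sum the *activity* of $\mathcal R$.

**Lemma 1.** *Let $\lambda<\infty$. There is $x_0>0$ such that whp no present witness of size at most $x_0n$ contains an internal pair.*

*Proof.* Fix $m$. For $u\in D$, let
$$y_u=\begin{cases}n^2/m&\text{if }u\notin\sigma D,\\ nm^{-1/L}&\text{if $u$ lies on a cycle of $\sigma$ of length }L,\\ n&\text{otherwise.}\end{cases}$$
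The map $\sigma$ is a disjoint union of directed paths and cycles with $m$ arcs in total. There are at most $n^{L+1}$ paths with $L$ arcs, and each has $\prod y_u^{-1}=mn^{-L-1}$. There are at most $n^L$ cycles with $L$ arcs, and each has $\prod y_u^{-1}=mn^{-L}$. Giving each arc an extra weight $1/2$, we obtain
$$\sum_{\sigma:|D|=m}\ \prod_{u\in D}y_u^{-1}\le2^m\exp\Bigl(\sum_{L\ge1}2^{-L}\,2m\Bigr)=(2e^2)^m. \tag{4}$$

Let $c_0=(4e^3)^{1/k}$. Take $z_u=c_0y_u^{1/k}$ on $D$ and $z_u=1$ on $F$. Put $\theta=c_0^2n^{2/k}\sqrt q=O(n^{1/k-1/2})$. We bound the activity of three classes of runs.

*Open runs.* Every pair after the first has its endpoints in $\sigma D\cup F$, so it multiplies $w(R)z(R)$ by at most $\theta$. Hence the internal open runs have activity
$$O\bigl(m^2q(n^2/m)^{2/k}\bigr)=O\bigl(m(m/n)^{1-2/k}\bigr).$$
The external ones have activity $O(mnq(n^2/m)^{1/k})=O(m^{1-1/k})$.

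*Flipped runs.* These are internal and have activity at most $m\theta$.

*Other closed runs.* Here $j\ge2$. Each endpoint in $D$ lies on a cycle whose length divides $j$, so it has $z_u\le c_0n^{1/k}m^{-1/(kj)}$. The internal and external activities are at most
$$m^{2-2/k}\sum_{j\ge2}\theta^j=O\bigl(m(m/n)^{1-2/k}\bigr),\qquad nm^{1-1/k}\sum_{j\ge2}\bigl(c_0n^{1/k}\sqrt q\bigr)^j=O(m^{1-1/k}).$$

So the total internal and external activities are at most $I=Cm((m/n)^{1-2/k}+\theta)$ and $I'=Cm^{1-1/k}$. Every witness has $z(J)\ge\prod_{u\in D}z_u^k$. By (3) and (4), the expected number of present witnesses of size $m$ with an internal pair is at most
$$(2e)^{-m}e^{I'}(e^I-1).$$
This tends to zero for each fixed $m$. For suitable constants $m_0$ and $x_0$ and all large $n$, it is at most $2^{-m}$ throughout $m_0\le m\le x_0n$. Summing over $m$ proves the lemma. ∎

**Lemma 2.** *Let $\mathcal I\subset(0,1]$ be a compact set on which $\tau>\lambda$. Then whp no witness of size $m$ with $m/n\in\mathcal I$ is present.*

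The proof is given in Appendix A.

*Proof of Theorem 1.* Apply Lemma 1, and Lemma 2 with $\mathcal I=[x_0,1]$. Whp no present witness has an internal pair. Each error $u$ then has $k$ correctly matched neighbors in the aligned intersection, so $(u,\mu(u))$ is counted by $Y$. Thus $W\le Y$.

Now assume the hypotheses of the second part. A *link* is a triple $(u,v,K)$ with $u\ne v$ and $|K|=k$ such that all of $K$ is adjacent to $u$ in $G_a$ and to $v$ in $G_b$. It is carried by the copy of $K_{2,k}$ with sides $\{u,v\}$ and $K$.

There are $(1+o(1))n^{k+2}/(2\,k!)$ copies of $K_{2,k}$ on $[n]$. A copy carries two links with probability $p_{11}^{2k}$, and exactly one with probability $2(q^k-p_{11}^{2k})$. So the expected numbers of copies carrying one and two links tend to $\mathbb EZ_1$ and $\mathbb EZ_2$.

Consider two links on distinct copies that share a vertex. Suppose that the second shares $s$ vertices, $s_a$ of its $G_a$-edges, and $s_b$ of its $G_b$-edges with the first copy. The expected number of such pairs is $O(1/(n^sp_a^{s_a}p_b^{s_b}))$. We have $np_a,np_b\ge1$. The denominator is therefore at least $n$ if the side $\{u,v\}$ of the second copy is not entirely shared, and at least $n^2(nq)^{k-1}$ if it is. Both bounds tend to infinity.

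It follows that whp the copies carrying links are vertex-disjoint, in which case $Y$ is the number of links. The same estimate and the Chen–Stein theorem [15] show that $Y$ converges in distribution to $Z_1+2Z_2$.

It remains to show that $W\ge Y$ whp. Fix $M$. Given that $(u,v,K)$ is a link, the true intersection on $[n]\setminus\{u,v\}$ is distributed as $G(n-2,p_{11})$. Its $(k+2M)$-core has $n-o(n)$ vertices whp [16], so by symmetry it contains $K$ whp. The expected number of links is bounded, so whp every link has $K$ inside the $(k+2M)$-core of the true intersection.

If also $Y\le M$, match $u$ to $v$ for each link. Match correctly every vertex of that core other than these at most $2M$ vertices $u$ and $v$. The resulting matching has $Y$ errors, and its aligned intersection has minimum degree at least $k$. Letting $M\to\infty$ completes the proof. ∎

## 3 Converse

We may assume $\lambda<\infty$. Otherwise, delete edges independently from each graph to reach a finite value above $\tau(x)$. This preserves $p_{11}/q$, and it preserves (1) if we thin the denser graph until the densities agree before thinning both. Let $\ell=km/2$.

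### 3.1 Templates

There is a constant $h\in(0,1]$ such that a random $k$-regular graph on $m$ vertices whp satisfies
$$|\partial Q|\ge h|Q|\quad\text{whenever }|Q|\le m/2 \tag{5}$$
[17]. Call a $k$-regular graph on $m$ vertices *good* if it satisfies (5) and has girth greater than $g=\lceil2k/h\rceil$. Short cycle counts in the pairing model are asymptotically independent Poisson variables [14], so that model produces a good graph with probability bounded away from zero.

A good graph is $k$-edge-connected. Indeed, a nonempty set with $|Q|\le g$ induces a forest, so $|\partial Q|\ge(k-2)|Q|+2\ge k$. Larger sets are covered by (5).

**Definition 4.** A *candidate* $A=(A_a,\sigma)$ consists of a good graph $A_a$ on an $m$-set $D\subseteq[n]$ and an injection $\sigma:D\to[n]$. Let $A_b=\sigma A_a$ and $U=A_a\cup A_b$. A candidate is a *template* if $\sigma$ has no fixed point and $A_a\cap A_b=\varnothing$. It is *present* if $A_a\subseteq G_a$ and $A_b\subseteq G_b$. Its *reverse* is $(A_b,\sigma^{-1})$.

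For a second template $A'$ we write $A'_a,A_b',\sigma',D',U'$. To prove Theorem 2, it suffices to find a present template.

Fix $A_a$ and choose $\sigma$ uniformly. Consider the events that a given vertex is fixed, and that a given edge of $A_a$ is mapped onto a given oriented edge of $A_a$. The expected number that occur tends to $x+k^2x^2/2$. Since degrees are bounded, overlapping clusters of any fixed size at least two have expected count $O(1/n)$. By the method of moments, the number that occur is asymptotically Poisson.

Thus a fraction of the candidates bounded away from zero are templates. The number $T$ of templates satisfies
$$Tq^\ell=\Theta(\Lambda_m),\qquad T\ge C^{-n}n^{m+\ell}. \tag{6}$$
Because $A_a$ and $A_b$ are disjoint, each template is present with probability exactly $q^\ell$, whatever the correlation.

### 3.2 Overlaps between templates

**Lemma 3.** *For each $\delta>0$ there is $\xi=o(1/\log n)$ such that a uniform template satisfies*
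$$\Pr[S_a\subseteq A_a,\ S_b\subseteq A_b]\le(\xi p_a)^{|S_a|}(\xi p_b)^{|S_b|}$$
*for all edge sets with $|S_a|+|S_b|\le2\ell-\delta n$.*

*Proof.* Write $s_a=|S_a|$ and $s_b=|S_b|$. Reversal exchanges the roles of $a$ and $b$, so we may assume that $s_a\ge s_b$ and $s_a\ge1$. Then $2s_b\le km-\delta n$. At the cost of a constant factor, we may take $A$ to be a uniform candidate.

In the pairing model, $s_a$ specified pairs of half-edges occur with probability
$$\frac{(2\ell-2s_a-1)!!}{(2\ell-1)!!}\le\bigl((2\ell-1)!!\bigr)^{-s_a/\ell}.$$
There are at most $k^{2s_a}$ choices of half-edges. Hence $\Pr[S_a\subseteq A_a]\le(C/n)^{s_a}$.

Suppose that $S_b$ has $v$ vertices and $c$ components, not counting isolated vertices. It has at most $n^ck^{v-c}$ embeddings in $A_a$. Each agrees with $\sigma^{-1}$ with probability $(n-v)!/n!\le(e/n)^v$. So
$$\Pr[S_b\subseteq A_b\mid A_a]\le C^{s_b}n^{-(v-c)}.$$

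We claim that if an embedding exists, then $v-c\ge(2/k+\eta)s_b$ for a constant $\eta=\eta(\delta)>0$. Consider a component with $v'$ vertices and $s'$ edges.

- If $v'\le g$, it is a tree and $v'-1=s'$.
- If $g<v'\le m/2$, then (5) gives $kv'-2s'\ge hv'$. Hence $v'-1-2s'/k\ge hv'/(2k)\ge hs'/k^2$.
- If $v'>m/2$, then $kv'-2s'$ is at least both $h(m-v')$ and $\delta n-k(m-v')$. Hence it is at least $h\delta n/(k+h)$.

In each case $v'-1\ge(2/k+\eta)s'$, and summing proves the claim. The probability in the lemma, divided by $p_a^{s_a}p_b^{s_b}$, is therefore at most
$$C^{s_a+s_b}(np_a)^{-(s_a-s_b)}\bigl(n^{1+2/k+\eta}q\bigr)^{-s_b}.$$
By (1), we can take $\xi=C/\min(np_a,np_b,n^{\eta/2})$. ∎

For nearly complete overlaps, a loss of $C^n$ would change the threshold constant. The next lemma avoids this loss.

**Lemma 4.** *For each $\kappa>0$ there is $\delta>0$ such that a uniform template $A$ whp satisfies*
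$$\sum_{A':\,|U'\setminus U|\le\delta n}p_a^{|A'_a\setminus U|}\,p_b^{|A'_b\setminus U|}\le e^{\kappa n},$$
*where the sum is over templates.*

The proof is given in Appendix B.

### 3.3 Completing a fragment

We use the following form of the theorem of Frankston, Kahn, Narayanan, and Park.

**Theorem 4** ([9])**.** *There is an absolute constant $K_0$ with the following property. Let $M$ be a random subset of a finite set, with $|M|\le N$ for some $N\ge2$. Suppose that $\Pr[S\subseteq M]\le r^{|S|}$ for all $S$. If each element is selected independently with probability $\min(1,K_0r\log N)$, then with probability at least $1/2$ the selected set contains a possible value of $M$.*

*Proof of Theorem 2.* **Reserving edges.** Since $p_{11}\ge q$, we can write $G_a=H_0\cup H_a$ and $G_b=H_0\cup H_b$. Here $H_0,H_a,H_b$ are independent Erdős–Rényi graphs with non-edge probabilities
$$\frac{(1-p_a)(1-p_b)}{p_{00}},\qquad\frac{p_{00}}{1-p_b},\qquad\frac{p_{00}}{1-p_a}.$$
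Raising these three numbers to the powers $1-2\varepsilon$, $\varepsilon$, and $\varepsilon$ expresses $(G_a,G_b)$ as the union of three independent correlated pairs.

Call the first pair $G'$, with parameters $p'$. Keep the $a$-graph of the second pair and the $b$-graph of the third as *reserve graphs*. They are independent and have edge probabilities at least $\varepsilon p_a$ and $\varepsilon p_b$.

Choose $\varepsilon>0$ with $(1-2\varepsilon)^{2k}\lambda>\tau(x)$. Let $X$ count present templates and let $\bar X=\mathbb E\,X(G')$. By (2) and (6), $\bar X\ge e^{2\kappa n}$ for some $\kappa>0$. Take $\delta<x$ from Lemma 4 and then $\xi$ from Lemma 3, applying both to $p'$.

**Planting.** Draw a uniform template $A$ independently of $G'$. Form $G^+$ from $G'$ by resampling the vertex pairs in $U$, conditionally on $A$ being present. All templates have the same probability of being present, so the law of $G^+$ has density $X/\bar X$ with respect to the law of $G'$. Hence
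$$\Pr[X(G^+)\le\bar X/n]\le1/n. \tag{7}$$

Given $A$, a template $A'$ is present in $G^+$ with probability at most $(p_a')^{|A'_a\setminus U|}(p_b')^{|A'_b\setminus U|}$. We sum this over the templates with $|U'\cap U|\ge\ell$.

By Lemma 4, those with $|U'\setminus U|\le\delta n$ whp contribute at most $e^{-\kappa n}\bar X$. Group the others according to $(A'_a\cap U,A'_b\cap U)$. There are at most $3^{2\ell}$ groups, and each contributes at most $\xi^\ell\bar X$ by Lemma 3. The total is $e^{-\Omega(n)}\bar X$.

By Markov's inequality and (7), whp $G^+$ contains a template $A'$ with $|U'\cap U|<\ell$. Call this event *success*. On success, choose such an $A'$ and define the fragment
$$M_a=A'_a\setminus G'_a,\qquad M_b=A'_b\setminus G'_b .$$
These are disjoint subsets of $U$ of total size less than $\ell$. Adding them to $G'$ makes a template present.

**Spread of the fragment.** Let $B_a=G_a^+\cap U$ and $B_b=G^+_b\cap U$. The pair $(B_a,B_b)$ is independent of $G'$, and $M_a\subseteq B_a$, $M_b\subseteq B_b$. Given $A$, an edge of $A_b$ lies in $B_a$ with probability $p'_{11}/p'_b\le p'_a/p'_b$. Similarly, an edge of $A_a$ lies in $B_b$ with probability at most $p_b'/p_a'$. These events are independent.

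Let $S_a,S_b$ be disjoint with total size $s\le\ell$. Sum Lemma 3 over the $2^s$ ways to distribute their edges between $A_a$ and $A_b$. This gives
$$\Pr[S_a\subseteq B_a,\ S_b\subseteq B_b]\le(2\xi p_a)^{|S_a|}(2\xi p_b)^{|S_b|}.$$
Whp $G'$ is such that success has conditional probability at least $1/2$. Fix such a $G'$ and condition on success. Then for all $S_a,S_b$,
$$\Pr[S_a\subseteq M_a,\ S_b\subseteq M_b]\le(4\xi p_a)^{|S_a|}(4\xi p_b)^{|S_b|}.$$

**Sprinkling.** Say $p_a\le p_b$. Take a ground set with one $a$-copy and $\lfloor p_b/p_a\rfloor$ $b$-copies of each vertex pair. Lift the fragment to this set by choosing independent uniform copies of the edges of $M_b$. The lift satisfies the hypothesis of Theorem 4 with $r=8\xi p_a$ and $N=\ell$.

We have $r\log\ell=o(p_a)$. A random subset of density $\varepsilon p_a$ therefore contains a number tending to infinity of independent samples of the density in Theorem 4. So whp it contains a possible lifted fragment. Its projection to vertex pairs is stochastically dominated by the reserve graphs. Thus whp the reserve graphs complete a template in $G'$. ∎

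*Proof of Theorem 3.* Every $x\in(x^*,x^+(\lambda))$ has $\tau(x)<\lambda$, so Theorem 2 gives both lower bounds. Lemma 2 with $\mathcal I=[x^+(\lambda)+\varepsilon,1]$ gives the upper bound in (a).

For (b), we may assume $\lambda<\infty$. If the graphs have a nonempty common subgraph of minimum degree at least $k$, choose a largest one, a matching that realizes it, and one of its edges. Relabel $G_b$ by an independent uniform permutation. This does not change the law of the pair.

Each matched pair becomes correct with probability $1/n$. So whp at most $\sqrt n$ pairs are correct, and both ends of the chosen edge are errors. The resulting witness has an internal pair. By Lemma 1 its size exceeds $x_0n$. Lemma 2 excludes this if $\lambda<\lambda^*$, and bounds the size by $(x^+(\lambda)+o(1))n$ if $\lambda>\lambda^*$. ∎

## A Proof of Lemma 2

We use only the weights $w$, which increase with $q$, so we may assume $\lambda>0$. It suffices to consider witnesses in which $J$ is minimal. Every edge of a minimal $J$ has an endpoint in $D$ of degree exactly $k$. Consequently, each $Q\subseteq D$ spans at most $k|Q|$ edges.

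Let $D_2$ be the set of vertices in transpositions of $\sigma$. Let $D_3$ be the set of vertices on cycles of lengths $3$ to $6$, and let $D_1$ be the rest of $D$. Write $m_i=|D_i|$. We distinguish three kinds of runs:

- *type 1:* open runs of length one inside $D_1$;
- *type 2:* closed runs of length two inside $D_2$;
- *defects:* all other runs.

Classifying its maximal runs partitions $J$ into $J_1$, $J_2$, and $J_*$. Runs of types 1 and 2 have weight $q$.

### A.1 Defects

For $i=1,2$, let $m_i'=m_i+n/\log n$ and $\gamma_i=(km_i'q/e)^{1/2}$. Note that $(m_i'/m_i)^{m_i}=e^{o(n)}$. Give the vertices of $D_1$ and $D_2$ the weights
$$z_1=Cn^{1/k}\sqrt{\log n},\qquad z_2=n^{1/k}/\log n,$$
where $C$ is large enough that $z_1\ge k/\gamma_i$ for both $i$. Give a vertex of $D_3$ on an $L$-cycle the weight $(n^{1-1/L}\log n)^{1/k}$, and a vertex of $F$ the weight $1$. Let $\theta=\sqrt q\,z_1^2\le n^{-1/6+o(1)}$.

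The following table bounds the activity of every kind of defect. The closed runs in its last four rows are not flipped, so the periods of their endpoints divide their length $j$. Each row uses at most $n^2$ choices for the first pair, except that there are at most $n$ flipped runs.

| Defect | Activity, up to a constant |
|---|---|
| open, $j=1$ | $n^2qz_1z_2$ |
| open, $j\ge2$ | $n^2qz_1^2\theta$ |
| flipped | $n\theta$ |
| closed, $j\ge7$ | $n^2\theta^7$ |
| closed, $j=2$, joining $D_2$ to $F$ | $n^2qz_2^2$ |
| closed, $3\le j\le6$, avoiding $D_2$ | $n^{1-(j-2)(1/2-1/k)+o(1)}$ |
| closed, $j\in\{4,6\}$, joining $D_2$ to $D_3$ | $n^{2-j/2+(j-1)/k}(\log n)^{-j(1-1/k)}$ |

Since $k\ge3$, every entry is $o(n)$. By (3), uniformly in $\sigma$,
$$\sum_{J_*}w(J_*)z(J_*)\le e^{o(n)}. \tag{8}$$

### A.2 The two main types

Let $\phi_i(d)=\gamma_i^de^{(d-k)^+}/d!$. Since $\gamma_i\to0$ and $z_1\ge k/\gamma_i$, uniformly in integers $r\ge0$,
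$$\sum_{d\ge(k-r)^+}\phi_i(d)\le(1+o(1))\frac{\gamma_i^k}{k!}\,z_1^r. \tag{9}$$

There are at most $(2s-1)!!/\prod_ud_u!$ graphs on $D_1$ with $s$ edges and degrees $(d_u)$, and $(2s-1)!!\le2(2s/e)^s$. For $s\le km_1$,
$$\Bigl(\frac{2s}{km_1'}\Bigr)^s\le e^{(2s-km_1)^+}\le\prod_ue^{(d_u-k)^+}.$$
Thus the choices of $J_1$ with given degrees have total weight at most $2\prod_u\phi_1(d_u)$.

For $J_2$, contract each transposition to a point. Two such points can be joined by either of two runs. The same calculation, with $m_2/2$ points and edge weight $2q$, bounds the total weight by $2\prod\phi_2(d)$. Here the product is over the transpositions, and $d$ is the common $J_2$-degree of the two vertices of a transposition.

Call $r=\sum(k-d)^+\le kn$ the *deficit* of $J_2$. Let $\Sigma_2$ be the total weight of the pairs $(\sigma|_{D_2},J_2)$ with given $m_2$ and $r$ and with $|J_2|\le km_2$. There are $\binom n{m_2}(m_2-1)!!\le\binom n{m_2}\sqrt{m_2!}$ involutions and at most $\binom{n+r}r$ ways to distribute the deficit. By (9),
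$$\Sigma_2\le e^{o(n)}\sqrt{\Lambda_{m_2}}\binom{n+r}rz_1^r. \tag{10}$$

### A.3 Combining the bounds

Let $\Sigma$ be the total weight of the minimal witnesses with parameters $(m_1,m_2,m_3,r)$. Fix $\sigma$, $J_2$, and $J_*$. The graph $J_*$ has total degree at least $2r$ on $D_2$, and degree at least $k$ at each vertex of $D_3$. By (9), the sum over $J_1$ is at most
$$e^{o(n)}\Bigl(\frac{\gamma_1^k}{k!}\Bigr)^{m_1}\prod_{u\in D_1}z_1^{\deg_{J_*}u}\le e^{o(n)}\Bigl(\frac{\gamma_1^k}{k!}\Bigr)^{m_1}z(J_*)\,z_2^{-2r}\prod_{u\in D_3}z_u^{-k}.$$

We sum over $J_*$ using (8). There are at most $\binom{n-m_2}{m_1}^2m_1!$ choices of $\sigma|_{D_1}$. As in (4), the sum of $\prod_{D_3}z_u^{-k}$ over the choices of $\sigma|_{D_3}$ is at most
$$(\log n)^{-m_3/2}\exp\Bigl(\sum_{L=3}^6n(\log n)^{-L/2}\Bigr)=(\log n)^{-m_3/2}e^{o(n)}.$$
Therefore
$$\Sigma\le e^{o(n)}\,\Sigma_2\,z_2^{-2r}(\log n)^{-m_3/2}\,\Lambda_{m_1}\binom{n-m_2}{m_1}^2\binom n{m_1}^{-2}. \tag{11}$$

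A present witness contains a present pair $(\sigma|_{D_2},J_2)$. So both $\Sigma$ and $\Sigma_2$ bound the probability that a minimal witness with these parameters is present.

By (2), every $\Lambda_j$ is at most $e^{Cn}$, while $z_1/z_2^2=n^{-1/k+o(1)}$. If $r>n/\sqrt{\log n}$ or $m_3>n/\sqrt{\log\log n}$, then (10) and (11) give $\Sigma\le e^{-\omega(n)}$.

Otherwise, $\binom{n+r}r(z_1/z_2)^r=e^{o(n)}$ and $\bar m:=m_1+m_2=m-o(n)$. Then
$$\Sigma\,\Sigma_2\le e^{o(n)}\Lambda_{m_2}\Lambda_{m_1}\binom{n-m_2}{m_1}^2\binom n{m_1}^{-2}=e^{o(n)}\Lambda_{\bar m}\binom{\bar m}{m_1}\Bigl(\frac{m_1^{m_1}m_2^{m_2}}{\bar m^{\bar m}}\Bigr)^{k/2}\le e^{o(n)}\Lambda_{\bar m}.$$
The last step uses $\binom{\bar m}{m_1}m_1^{m_1}m_2^{m_2}\le\bar m^{\bar m}$. By (2) and the continuity of $\tau$, the right side is $e^{-\Omega(n)}$, uniformly for $m/n\in\mathcal I$. So is $\min(\Sigma,\Sigma_2)$. A union bound over the $O(n^4)$ parameter values finishes the proof. ∎

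## B Proof of Lemma 4

Let $\beta\in(0,1/2)$ be a small constant, to be chosen at the end. The *couples* of a template $A$ are the sets $\{f,\sigma f\}$ for $f\in A_a$. They partition $U$. The two edges of a couple are *partners*.

### B.1 The union determines most couples

Call $A$ *ambiguous* if some template $A'$ with $|U'\setminus U|\le\delta n$ has at least $\beta n$ couples that lie in $U$ but are not couples of $A$. We show that ambiguous templates have short descriptions when $\delta$ is small.

Fix such $A$ and $A'$. Join two elements of $U\cup U'$ if they share a vertex or are partners in either template. This auxiliary graph has degree at most $8k$. Let $L=\lceil2/h\rceil$. From the $\beta n$ couples, we can greedily *mark* $s=\lceil\zeta n\rceil$ edges at mutual auxiliary distance greater than $2L+10$. Here $\zeta>0$ depends only on $\beta$ and $k$.

Erase the $A$-couple of each marked edge, and let $U^\circ$ be what remains of $U$. The $A'$-partner of a marked edge is not its $A$-partner, and it is far from the other marked edges. Hence it lies in $U^\circ$.

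Let $Z$ be the set of edges of $A'_a$ whose $A'$-couple contains an erased edge. Each marked edge accounts for at most two edges of $Z$, both within auxiliary distance two of it.

We claim that $A'_a\setminus Z$ is connected. Otherwise it has a component $Q$ with $|Q|\le m/2$. In $A'_a$ we have $\partial Q\subseteq Z$ and $|\partial Q|\ge3$. So $\partial Q$ involves $c\ge|\partial Q|/2$ marked edges, with $c\ge2$. This gives $c$ vertices of $Q$ at mutual distance greater than $2L$ in $A'_a$. As $Q$ is connected, the balls of radius $L$ around them in $Q$ are disjoint and have more than $L$ vertices each. Then $|Q|>cL\ge hL|Q|/2\ge|Q|$, a contradiction.

Let $H$ be the graph on $D'$ formed by the edges of $A'_a$ whose $A'$-couple lies in $U^\circ$. It is obtained from $A'_a\setminus Z$ by deleting at most $\delta n$ edges, so it has at most $1+\delta n$ components. Both $H$ and $\sigma'H$ are subgraphs of $U^\circ$, which has degree at most $2k$. We describe $A$ by the following data.

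1. The map $\sigma$ and the $\ell-s$ surviving edges of $A_a$. There are at most $C^nn^{m+\ell-s}$ choices, and they determine $U^\circ$.
2. The set $D'$ and the graph $H\subseteq U^\circ$. There are at most $C^n$ choices.
3. The map $\sigma'$. Exploring each component of $H$ gives at most $n^{1+\delta n}(2k)^n$ choices.
4. The set of $A'$-partners of the marked edges, with two bits for each. The bits record whether the marked edge lies in $A'_a$ and whether it lies in $A_a$. There are at most $C^n$ choices.

Items 3 and 4 recover the marked edges, and $\sigma$ then recovers the erased couples. By (6), the fraction of ambiguous templates is at most $C^nn^{1-(\zeta-\delta)n}$. We take $\delta=\min(\beta,\zeta/2)$, so that this fraction tends to zero.

### B.2 The couples determine the orientation

Call $u\in D$ *exceptional* if $\sigma^2(u)$ is defined and is equal to $u$ or adjacent to $u$ in $A_a$. A uniform candidate has $O(1)$ exceptional vertices in expectation. So whp a uniform template is unambiguous and has at most $\sqrt n$ exceptional vertices. Fix such an $A$, and let $A'$ satisfy $|U'\setminus U|\le\delta n$.

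All but $2\beta n$ edges $f\in A'_a$ are of one of two kinds:

- *forward:* $f\in A_a$ and $\sigma'f=\sigma f$;
- *backward:* $f\in A_b$ and $\sigma'f=\sigma^{-1}f$.

Suppose that all $k$ edges at $u\in D'$ are of these kinds and that both kinds occur. Since $k\ge3$, one kind occurs twice.

Two forward edges force $\sigma'(u)=\sigma(u)$. For a backward edge $f$ at $u$, the edge $\sigma^{-1}f\in A_a$ then contains both $\sigma^{-1}(u)$ and $\sigma(u)$. Thus $\sigma^{-1}(u)$ is exceptional. Two backward edges force $\sigma'(u)=\sigma^{-1}(u)$. A forward edge at $u$ then contains $\sigma^{-2}(u)$, which is therefore exceptional. So there are at most $2\sqrt n$ such vertices $u$.

Let $Q_+$ and $Q_-$ be the sets of vertices whose edges are all forward and all backward, respectively. They cover all but $5\beta n$ vertices of $D'$, and no edge of $A'_a$ joins them. By (5), the smaller one has at most $5k\beta n/h$ vertices.

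Reversing $A$ preserves $U$ and exchanges the two sets. At the cost of a factor of two in the count below, we may therefore assume $|D'\setminus Q_+|\le C\beta n$, with $C$ independent of $\beta$. On $Q_+$ we have $\sigma'=\sigma$. The graphs $A'_a$ and $A_a$ have the same edges at $Q_+$, and $A'_b$ and $A_b$ have the same edges at $\sigma Q_+$.

### B.3 Counting nearby templates

Let $j_a=|A'_a\setminus U|$ and $j_b=|A'_b\setminus U|$. First choose
$$Q_+,\qquad D',\qquad\sigma'D',\qquad A'_a\cap U,\qquad A'_b\cap U.$$
Each is a subset of $[n]$ or of $U$ that differs from a known set in at most $C\beta n$ elements. There are at most $e^{\kappa'n}$ choices, where $\kappa'\to0$ as $\beta\to0$.

Suppose that $j_a\le j_b$; the other case is symmetric. The graph $A'_a$ is determined by a pairing of $2j_a\le n$ half-edges, so it has at most $n^{j_a}$ possibilities.

Since $A'_b$ is $k$-edge-connected, the graph $A'_b\cap U$ on $\sigma'D'$ has at most $1+2j_b/k$ components. The map $(\sigma')^{-1}$ embeds this graph in $A'_a$ and is already known on $\sigma Q_+$. Exploring each component leaves at most $n^{1+2j_b/k}k^{C\beta n}$ possibilities for this map.

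The templates with given $(j_a,j_b)$ therefore contribute at most
$$2n\,e^{\kappa'n}k^{C\beta n}\bigl(n^{1+2/k}q\bigr)^{j_a}\bigl(n^{2/k}p_b\bigr)^{j_b-j_a}$$
to the sum in the lemma. Here $n^{1+2/k}q=O(1)$, $j_a\le\beta n$, and $n^{2/k}p_b=O(1/(np_a))=o(1)$. There are at most $n^2$ pairs $(j_a,j_b)$. For small enough $\beta$, the total is at most $e^{\kappa n}$. ∎
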